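# Local Linear Convergence of Time-Domain Decomposition for Nonlinear Mixed-Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hante, Krug, and Schmidt proved that the interface jumps in their time-domain decomposition method tend to zero for linear-quadratic mixed-integer control problems. They left the rate and the nonlinear case open. We treat both questions for control sets that are finite unions of disjoint polytopes. We consider normal extremals whose Hamiltonian decays quadratically in the continuous controls and has a unique maximizer at all but finitely many times. For nonlinear problems, the method is a local contraction that tolerates inexact subproblem solutions, for suitable parameters, if and only if quadratic growth, a controllability condition, and a well-posedness condition hold. For linear-quadratic problems with a unique solution and the controllability condition, quadratic growth gives linear convergence of the exact method for all parameters and starting points. Without quadratic growth, for finite control sets and $n\ge2$ states, the interface error after $\ell$ steps is $O(\ell^{-1/(n-1)})$, and this worst-case order is attained.

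*Key words and phrases.* Mixed-integer optimal control, Time-domain decomposition, Quadratic growth, Convergence rates.

## 1. Problem Statement and Optimality Conditions

This paper is about the mixed-integer optimal control problem

$$
\begin{aligned}
\min\quad & J(x,u):=\varphi_0(x(t_0))+\varphi_{\rm f}(x(t_{\rm f}))+\int_{t_0}^{t_{\rm f}}L(x,u)\,dt\\
\text{s.t.}\quad & \dot x=f(x,u),\quad u(t)\in U\quad\text{a.e. in }(t_0,t_{\rm f}),\\
&\chi(x(t_0))=0,\quad \psi(x(t_{\rm f}))=0,
\end{aligned}\tag{1}
$$

with an absolutely continuous state $x(t)\in\mathbb R^n$ and a measurable control $u(t)\in\mathbb R^m$. The maps $\chi$ and $\psi$ have values in $\mathbb R^p$ and $\mathbb R^q$. All data are twice continuously differentiable on the whole space. The control set is a union $U=U_1\cup\dots\cup U_M$ of pairwise disjoint compact convex polytopes, called *modes*. This covers finite sets and, more generally, the mixed-integer points of any polytope.

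Let $H(\lambda,x,u)=\langle\lambda,f(x,u)\rangle-L(x,u)$. We fix a normal extremal. This is an admissible pair $w^*=(x^*,u^*)$ at which $\chi':=\chi'(x^*(t_0))$ and $\psi':=\psi'(x^*(t_{\rm f}))$ have full row rank, together with an adjoint $\lambda^*$ such that

$$
\begin{gathered}
\dot\lambda^*=-H_x(\lambda^*,x^*,u^*),\quad \lambda^*(t_0)=\nabla l_0(x^*(t_0)),\quad \lambda^*(t_{\rm f})=-\nabla l_{\rm f}(x^*(t_{\rm f})),\\
D(t,u^*(t))=0\quad\text{a.e.}
\end{gathered}\tag{2}
$$

Here $l_0=\varphi_0+\beta_0^\top\chi$ and $l_{\rm f}=\varphi_{\rm f}+\beta_{\rm f}^\top\psi$ for some multipliers $\beta_0,\beta_{\rm f}$, and

$$D(t,v):=\max_{u\in U}H(\lambda^*(t),x^*(t),u)-H(\lambda^*(t),x^*(t),v).$$

Let $D_i(t):=\min_{v\in U_i}D(t,v)$. The following assumption is in force throughout.

**Assumption 1.**

(a) There are $\alpha>0$ and points $v_i(t)\in U_i$ with $D(t,v)\ge D_i(t)+\alpha|v-v_i(t)|^2$ for all $t$, all $i$, and all $v\in U_i$.

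(b) The set $Z$ of times at which more than one $D_i$ vanishes is finite.

Part (a) always holds for finite $U$. Part (b) excludes singular arcs and chattering. It allows ties between any number of modes, ties of any order of tangency, and ties at which no switch occurs.

Hante, Krug, and Schmidt [6] solve (1) by splitting the horizon and iterating over small mixed-integer problems, following the method of Lagnese and Leugering [9] for partial differential equations. Their main result [6, Theorem 2] concerns linear-quadratic problems with arbitrary $U$. It states that the jumps of the state and the adjoint at the interfaces tend to zero. They infer a sublinear rate from experiments, and they name rates and nonlinear problems as open questions. Semilinear hyperbolic problems without integer controls are treated under Lipschitz-type conditions in [8].

The iteration is a relaxed Douglas–Rachford method [10]. In the linear-quadratic case, general theory therefore already gives convergence of the transmission data [1] and jumps of order $o(\ell^{-1/2})$ [4]. It gives further rates once a Hölder error bound is known [2].

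For nonconvex problems, the closest results are those of Rockafellar [16] and of Evens, Latafat, and Patrinos [5]. The former assumes elicitable monotonicity. The latter assume a weak Minty inequality at a solution and derive from it a restriction on the relaxation parameter. Our proof uses the same mechanism, and its main task is to establish such an inequality from natural conditions on (1). Other related results need a strong second-order condition for a composite problem [19], a smooth term in the splitting [3], or a smooth discrete-time problem and a large overlap [12]. In our setting, the value functions of the subproblems need not even be prox-regular; see Section 6.3.

Our first result, Theorem 1, characterizes under Assumption 1 when the method of [6] contracts locally for the nonlinear problem (1). The conditions are quadratic growth, first-order controllability, and well-posedness of the decomposition. Controllability is automatic without terminal constraints. Given the first two conditions, well-posedness holds for all sufficiently fine decompositions if the costs are bounded below. We need neither existence nor uniqueness of exact subproblem solutions.

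Our second result, Theorem 2, gives global rates for linear-quadratic problems that have a unique solution and satisfy Assumption 1 and the controllability condition. For finite $U$, the worst-case order of the interface error is sharp. Neither result covers arbitrary $U$, and the nonlinear result is local.

The main new tool is a rescaling of control variations (Lemma 4). It shrinks the first-order effect of a variation by a factor $\theta$ and its second-order cost by $\theta^2$. Convex combinations do not achieve this, and stability results for bang-bang problems such as [14] assume more than quadratic growth. The construction is motivated by the homogeneity of second subderivatives [17, Chapter 13]. The expansion along critical sequences is in the tradition of [11], and the treatment of the continuous controls uses polyhedricity [7].

Section 2 states the iteration, and Section 3 contains the second-order analysis. Sections 4 and 5 prove the two theorems. Section 6 discusses examples, two of them from [6], and Section 7 concludes.

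## 2. Virtual Control Problems and the Fixed-Point Iteration

Fix $t_0<t_1<\dots<t_{K+1}=t_{\rm f}$ with $K\ge1$. A *broken trajectory* $w=(x,u)$ consists of a control with values in $U$ and solutions $x_k$ of the state equation on the intervals $[t_k,t_{k+1}]$. It is a *broken process* if it also satisfies the two endpoint constraints. We set

$$z(w):=\big(x_{k-1}(t_k),x_k(t_k)\big)_{k=1}^K,\qquad d(w,w'):=\max_k\|x_k-x_k'\|_\infty+\|u-u'\|_{L^1},$$

and $d(w):=d(w,w^*)$. Let $S$ exchange the two entries of each pair in $\mathbb R^{2nK}$, and let $P=(I-S)/2$. Then $P$ is an orthogonal projection, and a broken process is admissible for (1) if and only if $Pz(w)=0$.

Collect the transmission data of [6] in $X=(\phi_{k-1,k},\phi_{k,k-1})_{k=1}^K$. With the running cost included, the virtual control problems of [6] are the $K+1$ independent parts of

$$\min_{w\text{ broken process}}\ J(w)+\frac1{2\gamma}|z(w)-X|^2.\tag{3}$$

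An *$\eta$-solution* of (3) is a broken process whose value exceeds the infimum by at most $\eta$.

**Algorithm 1** ([6]). Choose $\gamma>0$, $\varepsilon\in(0,1)$, and $X^1$. For $\ell=1,2,\dots$, solve (3) for $X=X^\ell$, exactly or approximately, to obtain $w^\ell$. With $z=z(w^\ell)$, set

$$y=(X-z)/\gamma,\qquad X^{\ell+1}=X^+:=\varepsilon X+(1-\varepsilon)S(z-\gamma y).\tag{4}$$

In the notation of [6], $y=(\lambda_{k-1}(t_k),-\lambda_k(t_k))_k$. Accordingly, we define

$$z^*=z(w^*),\qquad y^*=(\lambda^*(t_k),-\lambda^*(t_k))_k,\qquad X^*=z^*+\gamma y^*.$$

A tilde denotes the difference from the starred quantity, and $\xi:=X-X^*$. Since $Sz^*=z^*$ and $Sy^*=-y^*$, we have

$$\xi=\tilde z+\gamma\tilde y,\qquad \xi^+=\varepsilon\xi+(1-\varepsilon)S(\tilde z-\gamma\tilde y).$$

The vectors $P\tilde z$ and $(I-P)\tilde y$ measure the jumps of the state and the adjoint. Up to a constant, the objective of (3) equals

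$$G(w)+\frac1{2\gamma}|\tilde z-\xi|^2,\qquad G(w):=J(w)-J(w^*)-\langle y^*,\tilde z\rangle.\tag{5}$$

For admissible $w$, we have $G(w)=J(w)-J(w^*)$. The next lemma is the algebraic part of the energy identities in [6].

**Lemma 1.** *We have $|\xi^+|^2=|\xi|^2-4(1-\varepsilon)\mathcal R$, where*

$$\mathcal R:=\gamma\langle\tilde z,\tilde y\rangle+\varepsilon|P\tilde z|^2+\varepsilon\gamma^2|(I-P)\tilde y|^2.$$

*Proof.* Let $\xi'=S(\tilde z-\gamma\tilde y)$. Then $|\xi'|^2=|\xi|^2-4\gamma\langle\tilde z,\tilde y\rangle$ and $\xi'-\xi=-2P\tilde z-2\gamma(I-P)\tilde y$. Insert both into

$$|\xi^+|^2=\varepsilon|\xi|^2+(1-\varepsilon)|\xi'|^2-\varepsilon(1-\varepsilon)|\xi'-\xi|^2.\qquad\square$$

**Definition 1.** Algorithm 1 *contracts at $w^*$* if there are $\omega\in(0,1)$ and $c_0,\delta_0,C>0$ with the following property. Whenever $0<\delta\le\delta_0$ and $|\xi|\le\delta$, the infimum in (3) is finite, and every $c_0\delta^2$-solution $w$ satisfies

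$$|\xi^+|\le\omega\delta,\qquad d(w)\le C\delta.$$

## 3. Second-Order Analysis of the Decomposed Problem

From now on, $c$ and $C$ are generic positive constants, and a star on a function means evaluation along $(\lambda^*,x^*,u^*)$.

The functions $v_i$ and $D_i$ are continuous. For $t\notin Z$, exactly one index $i^*(t)$ has $D_{i^*(t)}(t)=0$. This index is locally constant, and we may take $u^*=v_{i^*}$. Hence $u^*$ has one-sided limits, and $x^*$ and $\lambda^*$ have one-sided derivatives. A maximum of a smooth family over a compact set is differentiable wherever the maximizer is unique (Danskin's theorem). Therefore each $D_i$ has one-sided derivatives as well.

For a control $u$, define $i(t)$ by $u(t)\in U_{i(t)}$, and let

$$E_0:=\{t:i(t)\ne i^*(t)\},\qquad \mathcal D(w):=\int D(t,u(t))\,dt.$$

Disjointness of the modes and Assumption 1(a) give

$$|E_0|\le C\|\tilde u\|_{L^1},\qquad \alpha\int_{E_0^c}|\tilde u|^2\,dt\le\mathcal D(w).\tag{6}$$

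For each $s>0$, the function $D$ has a positive lower bound on the set where $\operatorname{dist}(t,Z)\ge s$ and $|v-u^*(t)|\ge s$. Consequently,

$$\mathcal D(w)\to0\quad\text{implies}\quad\|\tilde u\|_{L^1}\to0.\tag{7}$$

Let $\Phi(t,s)$ be the transition matrix of $f_x^*$, and set

$$
\begin{aligned}
g(t,v)&:=f(x^*(t),v)-f^*(t),\\
h(t,v)&:=H_x(\lambda^*(t),x^*(t),v)-H_x^*(t),\\
F(t)&:=\{v\in U_{i^*(t)}:\langle H_u^*(t),v-u^*(t)\rangle=0\}.
\end{aligned}
$$

The set $F(t)$ is a face of $U_{i^*(t)}$ that contains $u^*(t)$. We use three kinds of *elementary variations*, each with an *effect* in $\mathbb R^{p+q}$.

- An initial variation is a vector $\zeta\in\mathbb R^n$. Its effect is $(\chi'\zeta,\psi'\Phi(t_{\rm f},t_0)\zeta)$.
- A needle consists of a time $\tau\in Z$, a side $\pm$ of $\tau$ within the horizon, and a mode $i$ with $D_i(\tau)=0$. Its effect is $(0,\psi'\Phi(t_{\rm f},\tau)g(\tau\pm,v_i(\tau)))$.
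- A face variation is a measurable selection $\hat v(t)\in F(t)$. Its effect is $(0,\psi'\int\Phi(t_{\rm f},t)f_u^*(\hat v-u^*)\,dt)$.

**Definition 2.** We consider the following conditions.

**(QG)** There are $c,r>0$ with $J(w)\ge J(w^*)+c\,d(w)^2$ for all admissible $w$ with $d(w)\le r$.

**(C)** The nonnegative combinations of the effects fill $\mathbb R^{p+q}$.

**(W1)** There is $C$ with $J(w)\ge-C(1+|z(w)|^2)$ for all broken processes $w$.

**(W2)** If broken processes satisfy $z(w_j)\to z^*$ and $\limsup J(w_j)\le J(w^*)$, then $d(w_j)\to0$.

Condition (QG) says that $w^*$ is a Pontryagin minimum with quadratic growth. Condition (C) holds if $q=0$. Condition (W1) holds if the costs are bounded below. It also holds if $f$ grows at most linearly in $x$ and the costs are bounded below by $-C(1+|x|^2)$.

**Lemma 2.** *For broken processes with $\|\tilde x\|_\infty\le1$,*

$$|G(w)-\mathcal D(w)|\le C\|\tilde x\|_\infty\,d(w),\tag{8}$$

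*where $C$ does not depend on the decomposition. As $d(w)\to0$,*

$$G(w)=\mathcal D(w)+\Omega(w)+o(d(w)^2),\tag{9}$$

*where*

$$\Omega(w):=\tfrac12l_0''[\tilde x(t_0)]^2+\tfrac12l_{\rm f}''[\tilde x(t_{\rm f})]^2-\int\Big(\langle h(t,u),\tilde x\rangle+\tfrac12H_{xx}^*[\tilde x]^2\Big)dt.$$

*Moreover, for $s$ and $t$ in the same subinterval,*

$$\tilde x(t)=\Phi(t,s)\tilde x(s)+\int_s^t\Phi(t,s')g(s',u(s'))\,ds'+O(d(w)^2).\tag{10}$$

*Proof.* For any Lipschitz function $\mu$, summing over the subintervals gives

$$\big\langle(\mu(t_k),-\mu(t_k))_k,\tilde z\big\rangle=\int\tfrac{d}{dt}\langle\mu,\tilde x\rangle\,dt+\langle\mu,\tilde x\rangle(t_0)-\langle\mu,\tilde x\rangle(t_{\rm f}).\tag{11}$$

Take $\mu=\lambda^*$, and use (2) and the endpoint constraints. This yields

$$G(w)=B_0+B_{\rm f}+\int\big(H^*-H(\lambda^*,x,u)+\langle H_x^*,\tilde x\rangle\big)\,dt,\tag{12}$$

where $B_0=l_0(x(t_0))-l_0(x^*(t_0))-\langle\nabla l_0(x^*(t_0)),\tilde x(t_0)\rangle$ and $B_{\rm f}$ is defined likewise.

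The integrand equals $D(t,u)-\langle h(t,u),\tilde x\rangle$ minus the second-order Taylor remainder of $H(\lambda^*,\cdot,u)$ at $x^*$. Since $|h(t,u)|\le C|\tilde u|$, we obtain (8). As $d(w)\to0$, the Hessians in the remainder are bounded and tend to $H_{xx}^*$ in measure, which gives (9). Finally,

$$\dot{\tilde x}=f_x^*\tilde x+g(t,u)+O(|\tilde x|^2+|\tilde x||\tilde u|),$$

which gives (10). $\square$

We now consider sequences $w_j$ of broken processes together with numbers $\delta_j\downarrow0$, and we drop the index $j$. Such a sequence is *critical* if $d(w)=O(\delta)$ and $\mathcal D(w)=O(\delta^2)$. By (8), the second requirement may be replaced by $G(w)\le C\delta^2$.

**Lemma 3.** *For a critical sequence, there are radii $r\to0$ such that the following holds with $N:=\{t:0<\operatorname{dist}(t,Z)<r\}$. There are measurable sets $E\subseteq E_0\cap N$ and $\Gamma\subseteq(E_0\cup N)^c$, and a measurable selection $\hat u(t)\in F(t)$ on $\Gamma$, with three properties.*

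*(a) If $t\in E$ and $\tau\in Z$ is nearest to $t$, then $D_{i(t)}(\tau)=0$ and $|u(t)-v_{i(t)}(t)|\le r$.*

*(b) On $\Gamma$ we have $|\hat u-u^*|\le|\tilde u|\le\delta^{1/2}$, and $\int_\Gamma|u-\hat u|\,dt=O(\delta^{7/4})$.*

*(c) $\int_{(E\cup\Gamma)^c}|\tilde u|\,dt=o(\delta)$.*

*Proof.* For small $r$, let $E$ consist of all $t\in E_0\cap N$ that satisfy (a). By Assumption 1 and continuity of the $D_i$, there is $m(r)>0$ with $D(t,u(t))\ge m(r)$ a.e. on $E_0\setminus E$. Hence $|E_0\setminus E|\le C\delta^2/m(r)$. This is $o(\delta)$ if $r$ tends to zero slowly enough.

For $v\in U_{i^*(t)}$, put $\Sigma(t,v):=-\langle H_u^*(t),v-u^*(t)\rangle\ge0$. Let $\nu(t)\in(0,\infty]$ be the smallest positive value of $\Sigma(t,\cdot)$ at a vertex of $U_{i^*(t)}$. Define

$$\Gamma:=\{t\notin E_0\cup N\cup Z:\ \nu(t)\ge\delta^{1/4},\ |\tilde u(t)|\le\delta^{1/2}\}.$$

The measure of $N\cup\{\nu<\delta^{1/4}\}$ tends to zero. By (6) and the Cauchy–Schwarz inequality, the part of this set outside $E_0$ contributes $o(\delta)$ to $\int|\tilde u|$. The part of $\{|\tilde u|>\delta^{1/2}\}$ outside $E_0$ contributes $O(\delta^{3/2})$. This proves (c).

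On $\Gamma$, let $\hat u(t)$ be the projection of $u(t)$ onto $F(t)$. Then $|\hat u-u^*|\le|\tilde u|$. Uniformly in $t$,

$$D(t,v)=\Sigma(t,v)-\tfrac12H_{uu}^*[v-u^*]^2+o(|v-u^*|^2).\tag{13}$$

Together with Assumption 1(a), this gives $\Sigma(t,u)\le CD(t,u)$ on $\Gamma$.

Write $u(t)$ as a convex combination of vertices. Those outside $F(t)$ have total weight at most $\Sigma(t,u)/\nu(t)$. Moving this weight to $u^*(t)$ produces a point of $F(t)$. Hence $|u-\hat u|\le C\delta^{-1/4}D(t,u)$, and (b) follows. $\square$

**Lemma 4.** *For every critical sequence and every $\theta\in(0,1)$, there are broken processes $w^\theta$ with*

$$\tilde z(w^\theta)=\theta\tilde z(w)+o(\delta),\qquad G(w^\theta)\le\theta^2G(w)+o(\delta^2).$$

*Proof.* We use the objects of Lemma 3. For small $r$, the components of $N$ are one-sided neighborhoods of the points of $Z$, and they contain no interface point.

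*Construction.* Let $I$ be a component adjacent to $\tau\in Z$. For $t\in I$, let $e(t)$ be the measure of the part of $E$ between $\tau$ and $t$. Put $\pi(t)=\tau\pm\theta e(t)$, with the sign of $t-\tau$. Thus $\pi$ packs $E\cap I$ next to $\tau$, preserves the order of times, and shrinks lengths by the factor $\theta$.

The map $\pi$ is monotone and Lipschitz, with $\pi'=\theta\mathbf 1_E$. Almost every point of $\pi(I)$ therefore has exactly one preimage, which lies in $E$ and depends measurably on the point. For bounded measurable $\phi$,

$$\int_{\pi(I)}\phi(s)\,ds=\theta\int_{E\cap I}\phi(\pi(t))\,dt.\tag{14}$$

Define

$$u^\theta(\pi(t)):=v_{i(t)}(\pi(t))\quad(t\in E),\qquad u^\theta:=u^*+\theta(\hat u-u^*)\quad\text{on }\Gamma,$$

and $u^\theta:=u^*$ elsewhere. This control has values in $U$.

On the $k$th subinterval, we prescribe the state at $s_k$, where $s_k=t_k$ for $k<K$ and $s_K=t_{\rm f}$. We take

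$$\tilde x^\theta(s_k)=\theta\tilde x(s_k)+O(\delta^2).$$

The correction is needed only for $k=0$ and $k=K$, where it enforces the endpoint constraint. It exists because $\chi'$ and $\psi'$ have full row rank and because $\chi'\tilde x(t_0)$ and $\psi'\tilde x(t_{\rm f})$ are $O(\delta^2)$. By Gronwall's lemma, this defines a broken process with $d(w^\theta)=O(\delta)$.

*The term $\mathcal D$.* If $D_i(\tau)=0$, then $D_i(t)=c_i|t-\tau|+o(|t-\tau|)$ on $I$, with $c_i\ge0$. For $t\in E\cap I$ and $i=i(t)$, we have $e(t)\le|t-\tau|$ and $e(t)=O(\delta)$. Hence

$$D_i(\pi(t))=\theta c_ie(t)+o(\delta),\qquad c_ie(t)\le(1+o(1))D(t,u(t)).$$

The second inequality is trivial if $c_i=0$. By (14),

$$\int_{\pi(I)}D(s,u^\theta(s))\,ds\le\theta^2\int_{E\cap I}D(t,u(t))\,dt+o(\delta^2).$$

On $\Gamma$ we have $\Sigma(t,u^\theta)=0\le\Sigma(t,u)$. So (13) gives

$$D(t,u^\theta)\le\theta^2D(t,u)+C|\tilde u||u-\hat u|+o(|\tilde u|^2).$$

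By Lemma 3(b) and (6), the last two terms have integral $o(\delta^2)$. Since $D\ge0$, we conclude that $\mathcal D(w^\theta)\le\theta^2\mathcal D(w)+o(\delta^2)$.

*The state and the term $\Omega$.* Let $\mathbf g$ be either $g$ or $h$. Lemma 3(a) gives

$$\mathbf g(\pi(t),u^\theta(\pi(t)))-\mathbf g(t,u(t))\to0\quad\text{uniformly on }E.$$

The map $\mathbf g$ is continuously differentiable in $v$ and vanishes at $u^*$. So Lemma 3(b) gives

$$\int_\Gamma|\mathbf g(t,u^\theta)-\theta\mathbf g(t,u)|\,dt=o(\delta).$$

By Lemma 3(c), the integral of $|\mathbf g(t,u)|$ outside $E\cup\Gamma$ is $o(\delta)$.

Now apply (10) with $s=s_k$ to both $w$ and $w^\theta$. Using (14) and the monotonicity of $\pi$, we obtain, uniformly in $t$,

$$\tilde x^\theta(t)=\theta\tilde x(t)+o(\delta)\quad(t\notin N),\qquad \tilde x^\theta(\pi(t))=\theta\tilde x(t)+o(\delta)\quad(t\in E).$$

The first relation proves the claim for $z$. It also shows that the endpoint terms and the $H_{xx}^*$ term of $\Omega$ are multiplied by $\theta^2$ up to $o(\delta^2)$, because $|N|\to0$. Both relations together with (14) show the same for $\int\langle h,\tilde x\rangle\,dt$. Hence $\Omega(w^\theta)=\theta^2\Omega(w)+o(\delta^2)$, and (9) completes the proof. $\square$

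The next lemma is a quantitative version of the classical fixed-point argument for needle variations [15].

**Lemma 5.** *Assume (C). For every $\Lambda>0$, there are $C,\bar\delta>0$, independent of the decomposition, with the following property. Let $0<\delta\le\bar\delta$, and let $w$ be a broken trajectory with*

$$d(w)\le\delta,\qquad \mathcal D(w)\le\Lambda\delta^2,\qquad \sigma:=|(\chi(x(t_0)),\psi(x(t_{\rm f})))|\le\delta.$$

*Then there is a broken process $w'$ with*

$$Pz(w')=Pz(w),\qquad d(w',w)\le C\sigma,\qquad \mathcal D(w')\le\mathcal D(w)+C\sigma\delta.$$

*Proof.* Represent each signed unit vector of $\mathbb R^{p+q}$ as a nonnegative combination of effects. This yields finitely many elementary variations with effects $e_l$, and a continuous map $b\mapsto a(b)\ge0$ such that $\sum_la_l(b)e_l=b$ and $|a(b)|\le C_1|b|$.

By (6), the complement of $M_\delta:=\{t\notin E_0:|\tilde u(t)|\le\delta^{1/2}\}$ has measure $O(\delta)$. For each chosen needle $(\tau,\pm,i)$, we can therefore reserve a subset of $M_\delta$ of measure $2C_1\delta$. We take it on the given side of $\tau$ and within distance $O(\delta)$ of $\tau$, and we take these sets disjoint.

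For $a\ge0$ with $|a|\le2C_1\delta$, modify $w$ as follows.

- For each needle $l$, use the control $v_i(t)$ on the leftmost part of its reserved set that has measure $a_l$.
- On the unreserved part of $M_\delta$, use $u+\sum_la_l(\hat v_l-u)$, summing over the face variations. For small $\delta$, this is a convex combination within one mode.
- Add $\sum_la_l\zeta_l$ to the initial state, summing over the initial variations, and keep all jumps of the state.

The resulting broken trajectory $w^a$ depends continuously on $a$, and $d(w^a,w)\le C|a|$. Let $\Psi(a)$ be its vector of endpoint constraint values. The difference $x^a-x$ has no jumps. Linearizing its differential equation gives

$$\Psi(a)=\Psi(0)+\sum_la_le_l+o(1)|a|,$$

where $o(1)\to0$ as $\delta\to0$, uniformly in $w$, $a$, and the decomposition.

On the reserved sets, $D_i(t)=O(\delta)$. For a face variation, $\langle H_u^*,\hat v_l-u^*\rangle=0$, so $\langle H_u(\lambda^*,x^*,u),\hat v_l-u\rangle=O(|\tilde u|)$. Together, these facts give $\mathcal D(w^a)\le\mathcal D(w)+C|a|\delta$.

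For small $\delta$, the continuous map $b\mapsto b-\Psi(a(b))$ sends the closed ball of radius $2\sigma$ into itself. By Brouwer's theorem it has a fixed point $b$. Then $w'=w^{a(b)}$ has the required properties. $\square$

## 4. Convergence Analysis for Nonlinear Problems

We first show that (W2) is no restriction for fine decompositions.

**Lemma 6.** *Assume (QG) and (C). There is $\Delta>0$ such that (W2) holds whenever $\max_k(t_{k+1}-t_k)\le\Delta$.*

*Proof.* Let $w_j$ be as in (W2), so that $\limsup G(w_j)\le0$. Every subinterval has an interface point as an endpoint, and $f$ is bounded near $x^*$. For small $\Delta$, this gives $\limsup\|\tilde x_j\|_\infty\le C\Delta$. By (8), $\limsup\mathcal D(w_j)\le C\Delta$. By (7), the number $\delta:=\limsup d(w_j)$ is then as small as we wish if $\Delta$ is small, uniformly in the decomposition.

Suppose that $\delta>0$, and pass to a subsequence with $d(w_j)\to\delta$. By (8), eventually $\mathcal D(w_j)\le\Lambda\delta^2$, with $\Lambda$ independent of the decomposition. Solve the state equation with the same control and initial state but without jumps. This changes $w_j$ by $o(1)$ in the distance $d$ and violates the terminal constraint by $o(1)$.

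Lemma 5, applied with $2\delta$, now gives admissible $w_j'$ with $d(w_j',w_j)\to0$. Then $d(w_j')\to\delta$ and $\limsup J(w_j')\le J(w^*)$. For small $\Delta$, this contradicts (QG). $\square$

**Lemma 7.** *Assume (QG), (C), (W1), and (W2). There are $\rho,c,r>0$ such that all broken processes satisfy $G(w)+\frac\rho2|\tilde z|^2\ge0$ and*

$$G(w)+\frac\rho2|P\tilde z|^2\ge c\min\{d(w),1\}^2\qquad\text{if }|\tilde z|\le r.\tag{15}$$

*Proof.* If (15) fails for all constants, there are $w_j$ with $\tilde z_j\to0$ and

$$G(w_j)+j|P\tilde z_j|^2<\min\{d(w_j),1\}^2/j.$$

Then $\delta:=d(w_j)$ is positive, and it tends to zero by (W2). By (8), the sequence is critical and $P\tilde z=o(\delta)$.

Remove the jumps as in the previous proof and apply Lemma 5. This gives admissible $w'$ with $d(w',w)=o(\delta)$ and $\mathcal D(w')\le\mathcal D(w)+o(\delta^2)$. Moreover,

$$|\Omega(w')-\Omega(w)|\le C\,d(w',w)\big(d(w)+d(w')\big)=o(\delta^2).$$

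By (9),

$$J(w')-J(w^*)=G(w')\le G(w)+o(\delta^2)\le o(\delta^2).$$

Since $d(w')/\delta\to1$, this contradicts (QG).

For $|\tilde z|\ge r$, condition (W1) gives $G(w)\ge-C|\tilde z|^2$. Enlarging $\rho$ proves the other claim. $\square$

**Lemma 8.** *Assume (C) and fix $\gamma>0$. Let $\xi=O(\delta)$, and let $w$ be $o(\delta^2)$-solutions of (3) with $d(w)+|(I-P)\tilde y|=o(\delta)$. Then $\xi=o(\delta)$.*

*Proof.* Otherwise, $\xi/\delta\to\upsilon\ne0$ along a subsequence. Since $\xi=\tilde z+\gamma\tilde y$, we have $P\upsilon=\upsilon$.

Fix $s\in(0,1)$. Consider the broken trajectory with control $u^*$, initial state $x^*(t_0)$, and $Pz=s\delta\upsilon$. It has $\mathcal D=0$. Its distance from $w^*$ and its constraint violation are at most $Cs\delta$. Lemma 5 and (8) give a broken process $w'$ with

$$P\tilde z'=s\delta\upsilon,\qquad |\tilde z'|\le Cs\delta,\qquad G(w')\le Cs^2\delta^2,$$

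where $C$ is independent of $s$.

By (8), the value of $w$ in (5) is at least $|\xi|^2/(2\gamma)-o(\delta^2)$. Comparison with $w'$ therefore yields

$$\langle\tilde z',\xi\rangle\le\gamma G(w')+\tfrac12|\tilde z'|^2+o(\delta^2).$$

Dividing by $\delta^2$ and passing to the limit, we get $s|\upsilon|^2\le Cs^2$. This is false for small $s$. $\square$

**Theorem 1.** *Let Assumption 1 hold, and fix a decomposition. The following statements are equivalent.*

*(i) Conditions (QG), (C), (W1), and (W2) hold.*

*(ii) There is $\rho>0$ such that Algorithm 1 contracts at $w^*$ for every $\varepsilon\in(0,1)$ and every $\gamma\in(0,\varepsilon/\rho]$.*

*(iii) Algorithm 1 contracts at $w^*$ for at least one pair $(\gamma,\varepsilon)$.*

*Proof.* **(i) implies (ii).** Take $\rho$ from Lemma 7, and let $\gamma\rho\le\varepsilon<1$. Then (5) is bounded below. Let $|\xi|\le\delta$, and let $w$ be a $\delta^2$-solution. Comparison with $w^*$ gives

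$$\frac{1-\varepsilon}{2\gamma}|\tilde z|^2\le G(w)+\frac1{2\gamma}|\tilde z|^2\le\frac{\delta|\tilde z|}{\gamma}+\delta^2.$$

Hence $|\tilde z|\le C\delta$ and $G(w)\le C\delta^2$. For small $\delta$, (15) yields $d(w)\le C\delta$.

Suppose that the estimate for $\xi^+$ fails for all choices of $\omega$, $c_0$, and $\delta_0$. Then there are $\delta\to0$, data with $|\xi|\le\delta$, and $o(\delta^2)$-solutions $w$ such that $|\xi^+|\ge(1-o(1))\delta$. By the bounds just proved, this sequence is critical.

Compare $w$ with the process $w^\theta$ of Lemma 4. Since $\theta\tilde z-\xi=-\gamma\tilde y-(1-\theta)\tilde z$, we obtain

$$(1-\theta^2)G(w)\le(1-\theta)\langle\tilde z,\tilde y\rangle+\frac{(1-\theta)^2}{2\gamma}|\tilde z|^2+o(\delta^2).$$

Divide by $(1-\theta)\delta^2$, pass to the limit along the sequence, and then let $\theta\uparrow1$. Together with (15), this gives

$$\langle\tilde z,\tilde y\rangle\ge2G(w)-o(\delta^2)\ge2c\,d(w)^2-\rho|P\tilde z|^2-o(\delta^2).$$

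Because $\gamma\rho\le\varepsilon$, it follows that

$$\mathcal R\ge2\gamma c\,d(w)^2+\varepsilon\gamma^2|(I-P)\tilde y|^2-o(\delta^2).$$

Lemma 1 now forces $|\xi|/\delta\to1$ and $d(w)+|(I-P)\tilde y|=o(\delta)$. This contradicts Lemma 8.

**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Let $V(\xi)$ be the infimum of (5). Finiteness of $V(0)$ gives (W1). For small $\delta$ and $|\xi|\le\delta$, all sufficiently accurate solutions satisfy $d(w)\le C\delta$. So (8) gives $V(\xi)\ge-C\delta^2$. In particular, $V(0)=0$ and $\liminf_{\xi\to0}V(\xi)\ge0$. A sequence as in (W2) consists of $o(1)$-solutions for $\xi=0$. Hence (W2) holds.

*Proof of (QG).* Let $P\xi=0$ and $0<|\xi|\le\delta_0$. For an $\eta$-solution with $\eta\le c_0|\xi|^2$, we have

$$|\xi|^2-2(1-\varepsilon)\gamma\langle\tilde y,\xi\rangle=\langle\xi^+,\xi\rangle\le\omega|\xi|^2.$$

Thus $\gamma\langle\tilde y,\xi\rangle\ge b|\xi|^2$ for a constant $b\in(0,1)$. Using the same process as a competitor for the datum $(1-b)\xi$ gives

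$$V((1-b)\xi)\le V(\xi)+\eta-b\langle\tilde y,\xi\rangle+\frac{b^2}{2\gamma}|\xi|^2\le V(\xi)+\eta-\frac{b^2}{2\gamma}|\xi|^2.$$

Letting $\eta\to0$ and iterating, we find $V(\xi)\ge b^2|\xi|^2/(2\gamma)$.

Now let $w$ be admissible with $d(w)$ small. Then $P\tilde z=0$, so

$$G(w)\ge V(\tilde z)\ge \frac{b^2}{2\gamma}|\tilde z|^2.$$

Therefore $w$ is a $(1+b^{-2})G(w)$-solution for $\xi=0$. Definition 1 gives $d(w)^2\le CG(w)$, which is (QG).

*Proof of (C).* Suppose that (C) fails. Then some $(b_0,b_{\rm f})\ne0$ has a nonpositive inner product with every effect. Put $\mu(t)=\Phi(t_{\rm f},t)^\top\psi'^\top b_{\rm f}$. The initial variations give $\mu(t_0)=-\chi'^\top b_0$. By the rank conditions, $\mu$ is not identically zero, so it vanishes nowhere.

Let $\upsilon=(\mu(t_k),-\mu(t_k))_k$ and $\xi=\delta\upsilon/|\upsilon|$, with $\delta\to0$. Let $w$ be $c_0\delta^2$-solutions. Then $d(w)=O(\delta)$, and comparison with $w^*$ gives $G(w)\le C\delta^2$. So the sequence is critical.

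The endpoint terms in (11) are $O(\delta^2)$, because $w$ satisfies the endpoint constraints. Hence

$$\langle\upsilon,\tilde z\rangle=\int\langle\mu,g(t,u)\rangle\,dt+O(\delta^2).$$

We split this integral by Lemma 3.

- On $E$, the integrand is at most $o(1)$, by the inequalities for the needles. Also $|E|=O(\delta)$.
- On $\Gamma$, the integral equals $\int_\Gamma\langle\mu,f_u^*(\hat u-u^*)\rangle\,dt+o(\delta)$. The first term is nonpositive, by the inequalities for the face variations.
- The remaining part is $o(\delta)$.

Thus $\langle\xi,\tilde z\rangle\le o(\delta^2)$. Since $S\xi=-\xi$,

$$\langle\xi^+,\xi\rangle=\delta^2-2(1-\varepsilon)\langle\xi,\tilde z\rangle\ge\delta^2-o(\delta^2).$$

This contradicts $|\xi^+|\le\omega\delta$. $\square$

**Remark 1.** Let Assumption 1, (QG), (C), and (W1) hold. By Lemma 6, statement (ii) holds for every sufficiently fine decomposition, with $\rho$ depending on the decomposition. Choose the parameters accordingly, and let $|\xi^1|\le\delta\le\delta_0$. If step $\ell$ is solved with accuracy $c_0(\delta\omega^{\ell-1})^2$, and in particular if it is solved exactly, then induction gives

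$$|X^\ell-X^*|+\max_k\|x_k^\ell-x^*\|_\infty+\|u^\ell-u^*\|_{L^1}\le C\delta\,\omega^{\ell-1}.$$

The adjoint values $y^\ell$ and all jumps converge at the same rate. With a fixed accuracy $\eta\le c_0\delta_0^2$, we obtain

$$|\xi^{\ell+1}|\le\omega\max\{|\xi^\ell|,\sqrt{\eta/c_0}\}.$$

## 5. Convergence Rates for Linear-Quadratic Problems

We now turn to the problem class of [6, Theorem 2]. Thus $f=Ax+Bu+c$ and $L=L(u)$. The costs $\varphi_0,\varphi_{\rm f}$ are convex quadratics with Hessians $Q_0,Q_{\rm f}$, and $\chi,\psi$ are affine. As in [6], we assume that the problems (3) have solutions and are solved exactly. Identity (12) becomes

$$G(w)=\mathcal D(w)+\tfrac12Q_0[\tilde x(t_0)]^2+\tfrac12Q_{\rm f}[\tilde x(t_{\rm f})]^2\ge0.\tag{16}$$

Hence $w^*$ is a global solution and $X^*$ is a fixed point. With (7), we also see that (W1) and (W2) hold for every decomposition.

An exact solution $w$ of (3) satisfies the maximum principle on each subinterval, with adjoint boundary values given by $y$ [6, Section 3]. For any broken process that satisfies these conditions, the computation leading to (16) shows that

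$$J(w')\ge J(w)+\langle y,z(w')-z(w)\rangle\quad\text{for all broken processes }w'.\tag{17}$$

Taking $w'=w^*$ gives $\langle\tilde z,\tilde y\rangle\ge G(w)\ge0$. In particular, $|\tilde z|^2+\gamma^2|\tilde y|^2\le|\xi|^2$. Adding (17) for two solutions and repeating the proof of Lemma 1 shows that $X\mapsto X^+$ is nonexpansive, as in [6, Lemma 5].

Growth estimates of higher order, as used in part (b) below, are known from the analysis of bang-bang controls [18]. The passage from them to rates follows [2, 4].

**Theorem 2.** *Let Problem (1) be linear-quadratic, let Assumption 1 and (C) hold, and let $w^*$ be its only solution. Fix any decomposition, $\gamma>0$, $\varepsilon\in(0,1)$, and $R>0$. The following estimates hold for the exact iteration, uniformly for $|\xi^1|\le R$.*

*(a) If (QG) holds, there is $\omega<1$ with $|\xi^{\ell+1}|\le\omega|\xi^\ell|$ and $d(w^\ell)\le C|\xi^\ell|$.*

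*(b) Suppose that $D_i(t)\ge c\operatorname{dist}(t,Z)^\kappa$ for $i\ne i^*(t)$, where $\kappa\ge1$ and $\operatorname{dist}(t,\emptyset):=1$. If $\kappa=1$, then (QG) holds. If $\kappa>1$, then*

$$|\xi^\ell|\le C\ell^{-1/(\kappa-1)},\qquad d(w^\ell)\le C|\xi^\ell|^{2/(\kappa+1)},$$

*and the jumps of the state and the adjoint are $O(\ell^{-1/2-1/(\kappa-1)})$.*

*(c) If $U$ is finite, the hypothesis of (b) holds with $\kappa=n$.*

*Proof.* The linear map

$$\zeta\mapsto\big(\chi'\zeta,\ Q_0\zeta,\ \psi'e^{A(t_{\rm f}-t_0)}\zeta,\ Q_{\rm f}e^{A(t_{\rm f}-t_0)}\zeta\big)$$

is injective. Indeed, for $\zeta\ne0$ in its kernel, adding $e^{A(t-t_0)}\zeta$ to $x^*$ would give a second solution by (16). Every broken process satisfies

$$\tilde x(t)=e^{A(t-t_0)}\tilde x(t_0)+O(\|\tilde u\|_{L^1}+|P\tilde z|).$$

Applying the injective map to $\tilde x(t_0)$ and using (16), we get

$$d(w)\le C\big(\|\tilde u\|_{L^1}+|P\tilde z|+G(w)^{1/2}\big).\tag{18}$$

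Under the hypothesis of (b), we have $\mathcal D(w)\ge c|E_0|^{\kappa+1}$. Together with (6) and the boundedness of $U$, this gives

$$G(w)\ge\mathcal D(w)\ge c\|\tilde u\|_{L^1}^{\kappa+1}.$$

For $\kappa=1$, this and (18) prove (QG).

For exact solutions, $G(w)+|P\tilde z|^2+|(I-P)\tilde y|^2\le C\mathcal R$, and Lemma 1 gives $\mathcal R\le C|\xi|^2$. In case (b), we conclude that

$$d(w)+|(I-P)\tilde y|\le C\mathcal R^{1/(\kappa+1)}\qquad\text{for }|\xi|\le R.\tag{19}$$

In case (a), inequality (15) gives (19) with $\kappa=1$ for small $\xi$. Since $d(w)$ is bounded for $|\xi|\le R$, the stated bounds for $d(w^\ell)$ follow in both cases.

By Lemma 8, there is $\delta_0>0$ such that

$$|\xi|\le C\big(d(w)+|(I-P)\tilde y|\big)\qquad\text{for }|\xi|\le\delta_0.$$

Otherwise, a sequence with $\delta=|\xi|$ would contradict that lemma. With (19) and Lemma 1, we obtain $|\xi^+|\le|\xi|-c|\xi|^\kappa$ for $|\xi|\le\delta_0$.

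For $\delta_0\le|\xi|\le R$, compare with the datum $\delta_0\xi/|\xi|$. Nonexpansiveness gives $|\xi^+|\le|\xi|-c\delta_0^\kappa$. After decreasing $c$, we therefore have

$$|\xi^+|\le|\xi|-c|\xi|^\kappa\qquad\text{for }|\xi|\le R.$$

For $\kappa=1$, this is (a). For $\kappa>1$, convexity of $s\mapsto s^{1-\kappa}$ shows that $|\xi^\ell|^{1-\kappa}$ grows by at least $c(\kappa-1)$ per step, unless the error is already zero. This gives the bound for $\xi^\ell$.

The step length $|\xi^{\ell+1}-\xi^\ell|$ is equivalent to the size of the jumps, and it is nonincreasing by nonexpansiveness. Its square is at most $C\mathcal R$. Summing Lemma 1 from $\lceil\ell/2\rceil$ to $\ell$ gives

$$\ell\,|\xi^{\ell+1}-\xi^\ell|^2\le C|\xi^{\lceil\ell/2\rceil}|^2,$$

which completes (b).

For (c), consider one side of some $\tau\in Z$ and a mode $i\ne i^*$. There, $D_i(t)=\langle\lambda^*(t),B(v_{i^*}-v_i)\rangle+\text{const}$. By the Cayley–Hamilton theorem, $\dot D_i$ solves a linear differential equation of order $n$ with constant coefficients. A zero of $D_i$ of order greater than $n$ would thus force $D_i\equiv0$ on this side. This contradicts Assumption 1(b). $\square$

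## 6. Case Studies

**6.1. The Linear-Quadratic Test Problem.** Problem (31) of [6] minimizes $|x(1)|^2+\int_0^10.005u^2\,dt$ subject to

$$\dot x_1=2x_2,\qquad \dot x_2=-x_1+x_2-u,\qquad x(0)=(-2,1),\qquad u\in\{0,\dots,4\}.$$

A solution exists, since the reachable set of the state and the running cost is compact [13]. As $q=0$, the solution is a normal extremal and (C) holds.

The function $s=-\lambda_2^*$ solves $\ddot s+\dot s+2s=0$. Ties occur only between neighboring values $i$ and $i+1$, namely when $s=0.005(2i+1)$. Since $s$ is zero or nonconstant and analytic, $Z$ is finite. By (16), the solution is unique.

Unless $s\equiv0$, the zeros of $\dot s$ are simple and $2\pi/\sqrt7>1$ apart. So at most one $\tau_0\in Z$ has $\dot s(\tau_0)=0$. Near such a point, $u^*$ is constant and exactly one other control value ties with it.

Suppose that (QG) fails. Then there are admissible processes with $\delta=\|\tilde u\|_{L^1}\to0$ and $\mathcal D+|\tilde x(1)|^2=o(\delta^2)$. Apply Lemma 3. Near each $\tau\ne\tau_0$, we have $D\ge c|t-\tau|$ on $E$, so this part of $E$ has measure $o(\delta)$. Therefore $\tau_0$ exists, and up to $o(\delta)$ all of $\tilde u$ is concentrated there with one sign. Hence

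$$\tilde x(1)=\pm\delta e^{A(1-\tau_0)}B+o(\delta),$$

which is a contradiction.

By Theorem 2(a), the exact continuous-time method converges linearly on this problem for all decompositions, parameters, and starting points. The sublinear behavior that [6] infers from discretized computations on this example is therefore not its asymptotic behavior.

**6.2. Sharpness of the Sublinear Rate.** Let $n\ge2$, $[t_0,t_{\rm f}]=[0,2]$, $K=1$, and $t_1=1$. Take

$$A=-\operatorname{diag}(1,\dots,n),\quad B=(1,\dots,1)^\top,\quad U=\{0,1\},\quad L(u)=(-1)^nu,$$

with $f=Ax+Bu$ and $x(0)=0$. Put $\lambda_i^*(t)=-\binom ni(-1)^{n-i}e^{it}$, $\varphi_0=0$, and $\varphi_{\rm f}(x)=-\langle\lambda^*(2),x\rangle$. Then $w^*=0$ is the only solution, $D(t,1)=(e^t-1)^n$, and Theorem 2 applies.

For small $s>0$, let $w_s$ be the admissible process with control $\mathbf 1_{[0,s]}$. On $[0,1]$, add $e^{t-s}(e^s-1)^n$ to the first component of $\lambda^*$. On $[1,2]$, keep $\lambda^*$. Since $e^{-t}(e^t-1)^n$ is increasing, $w_s$ satisfies the maximum principle on both subintervals with these adjoints. Their interface values satisfy $y_s=y^*+O(s^n)$.

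By (17), $w_s$ solves (3) for $X_s=z(w_s)+\gamma y_s$. Moreover,

$$cs\le|X_s-X^*|\le Cs,\qquad |X_s^+-X_s|\le Cs^n.$$

Start the iteration at $X_s$. Nonexpansiveness gives $|\xi^\ell|\ge cs-C\ell s^n$. Choosing $s=a\ell^{-1/(n-1)}$ with a small constant $a$ yields

$$\sup_{|\xi^1|\le R}|\xi^\ell|\ge c\,\ell^{-1/(n-1)}.$$

So the uniform bound for $\xi^\ell$ in Theorem 2(b) and (c) has the optimal order for every $n\ge2$.

**6.3. Nonlinear Problems.** Our first example is the parking problem (35) of [6]. It minimizes $x_3^2$ on $[0,1]$ subject to

$$\dot x=(x_2x_3,ux_3,0),\quad u\in\{-1,0,1\},\quad (x_1,x_2)(0)=(-7,2),\quad (x_1,x_2)(1)=0.$$

The extremal has $x_3^*=4$, $u^*=\operatorname{sign}(\frac14-t)$, and $\lambda^*=(\frac83,\frac{32}3(\frac14-t),-8t)$. All three control values tie at $t=\frac14$, which is the only point of $Z$.

For an admissible process with $x_3=T$ near $4$, the endpoint constraints give

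$$\int_0^1|t-\tfrac14|\,|\tilde u|\,dt=\frac5{16}-\frac7{T^2}+\frac1{2T}.$$

The right-hand side vanishes at $T=4$ and has derivative $3/16$ there. Hence $T-4\ge c\|\tilde u\|_{L^1}^2$, and (QG) follows.

Varying $x_3(0)$ has the terminal effects $\pm(\frac32,-\frac12)$, and the needles include the effects $\pm(12,4)$. With the remaining initial variations, this gives (C). Condition (W1) is clear. Finally, $\int_{t_k}^{t_{k+1}}(\frac14-t)u\,dt$ is a continuous function of the endpoint values of the $k$th piece. So $z(w_j)\to z^*$ implies $\int|t-\frac14||\tilde u_j|\,dt\to0$, and (W2) follows. Theorem 1(ii) thus holds for every decomposition.

The second example shows that $\gamma$ must be tied to $\varepsilon$. Minimize $2x(1)-x(1)^2/2$ subject to $\dot x=u\in\{0,1\}$ and $x(0)=0$, with $K=1$ and $t_1=\frac12$. All conditions of Theorem 1(i) hold at $w^*=0$. For $\gamma\le\frac34$ and small $\xi$, both subproblems return $u=0$, and $\tilde z=(0,\xi_2/(1-\gamma))$. The iteration is then linear, and both eigenvalues have squared modulus

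$$\varepsilon^2+(1-\varepsilon)^2\,\frac{1+\gamma}{1-\gamma}.$$

This exceeds one exactly when $\gamma>\varepsilon$. So the linear dependence on $\varepsilon$ in Theorem 1(ii) cannot be improved as $\varepsilon\to0$.

The third example shows that Theorem 1 does not require prox-regularity. On $[0,1]$, take

$$\dot x=(0,u^2,1),\quad u\in\{-1,0,1\},\quad x_2(0)=x_3(0)=0,\quad J=x_1(0)^2+\int_0^1(x_1u+x_3u^2)\,dt.$$

The extremal is $x^*=(0,0,t)$, $u^*=0$, $\lambda^*=0$, with $Z=\{0\}$. Writing $a=\|u\|_{L^1}$, we have $J\ge x_1^2-|x_1|a+a^2/2$, so (QG) holds. Condition (C) holds because $q=0$, and (W1) is immediate. Condition (W2) holds because the increments of $x_2$ determine $a$.

If the error in the datum of the first subproblem is $(0,s,0)$ with $s>0$, this subproblem reduces to

$$\min_{x_1\in\mathbb R,\ 0\le a\le t_1}\ x_1^2-|x_1|a+\frac{a^2}2+\frac{x_1^2+(a-s)^2}{2\gamma}.$$

Its minimizers have $a>0$ and $x_1\ne0$, so they come in pairs. Hence, for every $\gamma$, the subproblem has several solutions for data arbitrarily close to $X^*$. By [17, Proposition 13.37], its value function is not prox-regular at the reference point.

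## 7. Conclusion

Under Assumption 1, quadratic growth, first-order controllability, and well-posedness are necessary and sufficient for the method of [6] to contract locally on nonlinear problems for suitable parameters. For linear-quadratic problems with a unique solution and first-order controllability, the exact method converges globally and linearly under quadratic growth. For finite control sets and $n\ge2$, the worst-case order of its interface error is exactly $\ell^{-1/(n-1)}$.

Global convergence for nonlinear problems remains open, as do rates at singular or chattering extremals and for general control sets. Our constants may also depend on the number of subintervals, and we have not quantified this dependence.
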